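\documentclass[letterpaper,10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Lc}{\mathcal{L}}

\title{\LARGE \bf Private and resilient consensus for multi-agent reinforcement learning with a constant amortized number of words per link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
One malicious agent can impose its objective on a network that runs consensus-based multi-agent reinforcement learning (MARL). We design a consensus step in which up to $f$ colluding Byzantine agents can do no more than misreport their own bounded rewards, and from which they learn nothing but the sum of the other rewards. It works on every fixed, known, synchronous network with private links, $N>3f$ agents and vertex connectivity at least $2f+1$, the thresholds for Byzantine agreement. No computational assumption is made, and the guarantees hold over an infinite run with total error $\delta$. Apart from a polynomial cost incurred once for the whole run, an agent with rewards rounded to one bit sends at most 15 words of $O(\log(N/\delta))$ bits per link per step, whatever $N$, $f$ and the topology are. As a consequence, under a fixed policy, $b\le f$ adversaries move a linear critic by $O(b/N)$. Over a finite policy class, the cooperative agents asymptotically lose at most $b/(N-b)$ of the reward that they could guarantee, even if the adversaries change their policies arbitrarily.
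\end{abstract}

\section{Introduction}
In cooperative multi-agent reinforcement learning (MARL) with decentralized rewards, each agent sees only its own reward, while the team wants to maximize the average over all agents. Consensus-based algorithms such as those of Zhang et al.\ \cite{zhang2018} are attractive for this task for two reasons. Rewards are not disclosed directly, and the traffic on a link does not grow with the network, since agents merge what they receive before passing it on.

Merging also means that nobody can tell how much a given agent has put into the result. Figura, Kosaraju and Gupta \cite{figura2021} proved that one agent which skips the consensus update makes every critic in the network converge to its own. They closed by asking for algorithms that withstand compromised rewards, arbitrary parameter updates and arbitrary policies, and they singled out the main difficulty: the jointly estimated functions have to be protected while the rewards stay private.

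Subsequent work has mostly filtered the received parameters, by trimmed means \cite{wu2021} or by projection and trimming \cite{figura2021b}. These methods need robustness conditions on the graph that are stronger than connectivity. They reach only a neighborhood of the desired limit, and they come with no bound on what the messages reveal. Lee and Panagou \cite{lee2026} recover the attack-free limit when only links are attacked and all agents cooperate. If agents are malicious, some bias is unavoidable \cite{hairi2024}, since an agent can always behave correctly with an invented reward. The most that one can ask is that this be the only effective attack on the consensus step.

Secure multiparty computation achieves this ideal against $f$ adversaries on every $(2f+1)$-connected graph with $N>3f$ agents \cite{bgw1988,ddwy1993}. However, it emulates a complete graph, so that a bottleneck link carries a number of messages polynomial in $N$ at every step. This gives up the scalability for which consensus was chosen. The cheaper constructions that we know of give up something else. The compiler of Parter and Yogev \cite{parter2019} protects against one passive agent, with an overhead that grows with the diameter. Liang and Vaidya \cite{liang2012} attain a constant fraction of the network capacity under Byzantine faults, but for broadcasting a long value without privacy. Secure in-network aggregation \cite{chan2006} relies on a trusted base station and on computational assumptions, and committee-based private aggregation \cite{touat2026} presupposes point-to-point channels between committee members.

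In this paper, we show that resilience, privacy and constant link traffic can be had together. The setting is a fixed, known, synchronous graph with private links and rewards in a known range. Theorem~1 gives a consensus step that confines the adversaries to misreporting their own rewards and reveals only the sum. It applies to every $(2f+1)$-connected graph and every $f<N/3$. For $w$-bit rewards it uses $5w+10$ field elements per link and direction, plus a polynomial amount of traffic in the entire, possibly infinite, run. Steps are not batched, so each output is verified before it is used. Theorems~2 and~3 draw the consequences for learning.

The construction never routes a message between distant agents in normal operation. Each agent secret-shares its reward among its own neighbors. Correct behavior of the whole network is then expressed as membership of the agents' data in one linear space, which is tested against secret vectors from the dual space. These vectors can be reused until somebody cheats. Since any $f$ testers may be corrupt, $f+1$ tests are needed. We carry all of them at constant cost per link by packing spanning trees twice: in the known graph to transport the tests, and in the unknown cooperative subgraph to prove that two random numbers per link conceal them.

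Several ingredients are borrowed: polynomial secret sharing \cite{shamir1979}, cancelling masks \cite{chor1993}, proofs on secret-shared data \cite{prio2017,boneh2019}, testing shares with a random dual codeword \cite{scrape2017}, reusing a hash key under fresh pads \cite{wegman1981}, and dispute control \cite{beerliova2006}. Tree packing and random linear coding were used for an equality test in \cite{liang2012}, which is the closest work in technique. To our knowledge, the network-wide masked test and the resulting traffic bound are new.

Section II describes the model and the objective. Section III contains the assumptions, the algorithm and the analysis. Section IV evaluates the bounds in two examples.

\paragraph*{Notation}
We write $\F$ for the field of integers modulo a prime $p>N$, and identify the agents $1,\dots,N$ with nonzero elements of $\F$. The standard bilinear form is $\langle\cdot,\cdot\rangle$, and $\Lc^\perp$ is the space of vectors orthogonal to a subspace $\Lc$. A word is an element of $\F$.

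\section{Background}
\subsection{Networked Markov decision process}
The agents $\N=\{1,\dots,N\}$ are the vertices of an undirected graph $\G$. They control a Markov decision process with finite state and action sets and discount factor $\gamma\in[0,1)$. At step $t$, they observe the state $s_t$ and simultaneously choose actions $a_t^i$. They then observe the joint action $a_t$ and the next state $s_{t+1}$. Agent $i$ alone receives a reward $r_{t+1}^i$. The distribution of the rewards is determined by $(s_t,a_t,s_{t+1})$.

The set $\N$ is divided into cooperative agents $\N^+$ and adversaries $\N^-$, with $b=|\N^-|$. The cooperative agents know neither $\N^-$ nor $b$. Their average reward is
\begin{align*}
r_{t+1}^+=\frac{1}{N-b}\sum_{i\in\N^+}r_{t+1}^i .
\end{align*}

\subsection{Objective}
The critic and reward updates in \cite{zhang2018,figura2021} are linear in the reward and use features common to all agents. It therefore suffices to agree on one scalar per step, the sum of the rewards.

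Let $M=2^w-1$. At step $t$, an \emph{environment} hands each cooperative agent an input $x_t^i\in\{0,\dots,M\}$. The environment stands for the decision process together with the learning rule. It may react to all earlier outputs and exchange arbitrary information with the adversaries, but it does not see the internal variables of the cooperative agents' consensus protocol. We require two properties.
\begin{enumerate}
\item \textbf{Resilience.} With probability at least $1-\delta$, at every step $t$ all cooperative agents output the same integer $y_t$, and
\begin{align}\label{resilience}
0\le y_t-\sum_{i\in\N^+}x_t^i\le bM .
\end{align}
\item \textbf{Privacy.} Suppose that at every step the cooperative inputs are replaced, on their way to the protocol, by any other inputs with the same sum. Then the joint law of everything seen by the adversaries and the environment over the entire run changes by at most $\delta$ in total variation.
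\end{enumerate}
Every value allowed by \eqref{resilience} can be produced by adversaries that follow the protocol with invented inputs. Such adversaries also learn the cooperative sum from $y_t$. Thus, apart from the error $\delta$, neither the influence nor the information granted to the adversaries can be reduced.

\section{Multi-agent learning with private and resilient consensus}
We first list the assumptions and the known results that we use. We then define the consensus step, prove its guarantees, and apply it to learning.

\subsection{Assumptions}
\begin{assumption}
The graph $\G$ is fixed, known to all agents and $(2f+1)$-vertex-connected, where $f\ge1$ is known and $N\ge3f+1$. Communication proceeds in synchronous rounds, and a consensus step is completed between two transitions of the decision process. A message on a link is seen only by its two endpoints.
\end{assumption}
\begin{assumption}
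The set $\N^-$ is fixed before the run and $b\le f$. The adversaries collude, have unlimited computing power, and send arbitrary messages, possibly after reading those sent to them in the same round. Cooperative agents have private sources of randomness.
\end{assumption}
\begin{assumption}
Cooperative rewards lie in $\{0,1/M,\dots,1\}$, and $x_t^i=Mr_{t+1}^i$.
\end{assumption}

Any reward with a known bound can be rescaled and randomly rounded to satisfy Assumption~3 without bias, even with $w=1$. Agents that are merely curious count among the $f$ adversaries.

\begin{remark}
If $N>2f$, comparing $y_t$ with $NM/2$ turns a resilient consensus step into Byzantine agreement. Agreement is impossible if $N\le3f$ or the connectivity is at most $2f$ \cite{dolev1982,flm1986}. The three-scenario proofs in \cite{flm1986} also cover randomized protocols with error below $1/3$. Hence both thresholds in Assumption~1 are necessary when the cooperative agents are a majority.
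\end{remark}

We use three published results.

\begin{fact}[\cite{dolev1982,bgp1989}]
Under Assumptions 1 and 2, there is a deterministic protocol on $\G$, with $O(fN)$ rounds and polynomial traffic, in which each agent inputs a bit and all cooperative agents output the same bit. If their inputs coincide, they output that input.
\end{fact}
\begin{fact}[\cite{bgw1988,ddwy1993,canetti2000}]
Under Assumptions 1 and 2, the agents can evaluate any randomized polynomial-size circuit on their private inputs, with private outputs, using polynomial traffic. Security is perfect and the outputs are always delivered. Sequential calls may be analyzed as calls to a trusted party.
\end{fact}
\begin{fact}[\cite{nashwilliams1961,tutte1961}]
A $2k$-edge-connected multigraph has $k$ edge-disjoint spanning trees.
\end{fact}

We call the trusted party of Fact~2 the \emph{referee}. It is only a name for an expensive subroutine run by the agents. The referee can remember data between calls by handing out Shamir shares of degree $f$. The adversaries' shares reveal nothing, and $N\ge3f+1$ shares can be decoded despite $f$ errors.

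We use Fact~1 in a \emph{silent} form. Take as reference the fault-free run in which all inputs are $0$. An agent transmits nothing whenever its prescribed message is that of the reference run, and silence is interpreted accordingly. Thus an agent with input $0$ that has heard nothing sends nothing.

\subsection{Consensus algorithm}
\paragraph*{Configuration}
The run is divided into \emph{epochs} by calls to the referee, which deletes links and expels agents. Let $\G'$ be the current graph, initially $\G$, and let $\N_i$ be the set of neighbors of $i$ in $\G'$. Put
\begin{align*}
d_i=f-(\text{number of deleted links at }i).
\end{align*}
Outside referee calls, deleted links are not used and are treated as silent. The $f+1$ lowest-numbered agents of $\G'$ are the \emph{verifiers}, and we index the coordinates of $\F^{f+1}$ by them. Each verifier $k$ is the root of a spanning tree $\mathcal{T}_k$ of $\G'$, chosen by a fixed rule so that no link lies in more than two trees. Lemma~1 shows that this is possible.

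In an initial call, the referee publishes independent uniform vectors $g_e,g_e'\in\F^{f+1}$ for every link $e$. We set $\sigma(j,e)=1$ if $j$ is the lower-numbered endpoint of $e$ and $\sigma(j,e)=-1$ if it is the other one.

A step has five stages, and we omit the index $t$. Missing or malformed words in Stages 1--4 are read as $0$. A formula evaluated by agent $j$ always uses the values that $j$ has received.

\paragraph*{Stage 1 (share)}
Agent $i$ writes $x^i=\sum_{l=0}^{w-1}2^lx_l^i$ in binary and draws uniform $\rho_l^i,c^i\in\F$. It draws independent polynomials of degree at most $d_i$, uniformly subject to
\begin{align*}
X_l^i(0)&=x_l^i, & P_l^i(0)&=(2x_l^i-1)\rho_l^i,\\
R_l^i(0)&=\rho_l^i, & Q_l^i(0)&=(\rho_l^i)^2,\qquad C^i(0)=c^i .
\end{align*}
It sends their $4w+1$ values at $j$, called \emph{shares}, to each $j\in\N_i$. On each link $e$, the lower-numbered endpoint also draws and sends uniform masks $m_e\in\F^2$ and $n_e,n_e'\in\F$.

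\paragraph*{Stage 2 (open)}
Let $\ell_{ij}$ be the Lagrange coefficients with $\sum_{j\in\N_i}\ell_{ij}Z(j)=Z(0)$ for all polynomials $Z$ of degree less than $|\N_i|$. Agent $j$ forms
\begin{align*}
o^j=\sum_{i\in\N_j}\ell_{ij}\Big(\sum_l2^lX_l^i(j),\,C^i(j)\Big)+\sum_{e\ni j}\sigma(j,e)m_e .
\end{align*}
These pairs are added up along the first tree, and the total is passed back down. Let $(y^j,\tau^j)$ be the copy held by $j$. Without faults it equals $(\sum_ix^i,\sum_ic^i)$. The second entry serves as a random challenge.

\paragraph*{Stage 3 (answer)}
Agent $i$ sends $\tau^i$ and the \emph{answers} $h_l^i=\rho_l^i+\tau^ix_l^i$ to its neighbors. A neighbor $j$ \emph{objects} if the value $\tau^i$ that it receives differs from $\tau^j$. In either case, it computes the \emph{residues}
\begin{align}
U_l^i(j)&=R_l^i(j)+\tau^iX_l^i(j)-h_l^i,\label{resU}\\
W_l^i(j)&=Q_l^i(j)+\tau^iP_l^i(j)-h_l^i(h_l^i-\tau^i).\label{resW}
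\end{align}
If $i$ is cooperative, then $U_l^i$ and $W_l^i$ are polynomials that vanish at $0$, whatever $\tau^i$ is, because
\begin{align}\label{identity}
(\rho+\tau x)(\rho+\tau x-\tau)=\rho^2+(2x-1)\rho\tau+(x^2-x)\tau^2 .
\end{align}

\paragraph*{Stage 4 (check)}
Let the vector $\omega^j$ list $y^j$, $\tau^j$, and all shares, answers and residues that $j$ holds for its neighbors. An array $\omega=(\omega^j)_{j\in\G'}$ of this format is \emph{legal} if the following hold for all $i$ and $l$.
\begin{enumerate}
\item[(L1)] As $j$ ranges over $\N_i$, each of the $4w+1$ kinds of shares from $i$ follows a polynomial of degree at most $d_i$.
\item[(L2)] The answer $h_l^i$ is the same at all $j\in\N_i$.
\item[(L3)] Each of $U_l^i$ and $W_l^i$ follows a polynomial of degree at most $d_i$ that vanishes at $0$.
\item[(L4)] With the polynomials of (L1), every $j$ has $y^j=\sum_{i,l}2^lX_l^i(0)$ and $\tau^j=\sum_iC^i(0)$.
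\end{enumerate}
In this definition the residues are free coordinates, and \eqref{resU}--\eqref{resW} are not imposed. The legal arrays therefore form a linear space $\Lc$, which depends only on the configuration.

At the start of each epoch, the referee draws independent uniform \emph{keys} $\kappa_k\in\Lc^\perp$, one per verifier. It gives agent $j$ only the blocks $\kappa_k^j$ that correspond to $\omega^j$. In Stage~4, agent $j$ forms the vector
\begin{align*}
z^j=\big(\langle\kappa_k^j,\omega^j\rangle\big)_k+\sum_{e\ni j}\sigma(j,e)(n_eg_e+n_e'g_e')\in\F^{f+1}.
\end{align*}
The coordinates $z_k^j$ are added up along $\mathcal{T}_k$. Verifier $k$ objects if the total is not zero. It transmits neither the total nor its own term $z_k^k$.

\paragraph*{Stage 5 (alarm)}
For $N$ rounds, an agent that objects or has received an alarm sends an alarm, once, to its neighbors. The agents then run the silent agreement protocol, with input $1$ exactly if they objected or received an alarm. An agent is \emph{disturbed} if it objects or receives any message in this stage. If the agreed bit is $0$, agent $j$ outputs $y^j$, and a disturbed agent objects in the next step. If it is $1$, the referee is called.

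\paragraph*{Referee call}
Each agent of $\G'$ submits a \emph{record} of its inputs, random draws and received messages. The record covers the current step and, if it belongs to the same epoch, the previous one. The referee does the following.
\begin{enumerate}
\item It announces the sum of the submitted $w$-bit inputs of the current step, which becomes the output.
\item It replays each agent's program on that agent's record and keys, starting with no pending objection. It announces and deletes the first link on which a message that one endpoint should have sent differs from the message that the other endpoint recorded.
\item While some agent has more than $f$ deleted links, it expels that agent and deletes its remaining links.
\item It issues fresh keys for the new configuration.
\end{enumerate}

Algorithm~1 places this step in the learning loop. It uses the linear approximations $V(s;v)=v^T\varphi(s)$ and $\bar r(s,a;\lambda)=\lambda^T\chi(s,a)$, with $\varphi_t=\varphi(s_t)$ and $\chi_t=\chi(s_t,a_t)$. No parameters are exchanged.

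\begin{algorithm}[t]
\SetAlgoLined
\textbf{Initialize} $v_0=0$, $\lambda_0=0$, $\G'=\G$\;
\textbf{Call} the referee for the vectors $g_e,g_e'$ and the keys\;
\For{$t=0,1,\dots$}{
\textbf{Take} action $a_t^i$ and observe $a_t$, $s_{t+1}$, $r_{t+1}^i$\;
\textbf{Run} Stages 1--5 with input $Mr_{t+1}^i$\;
\eIf{the agreed bit is $0$}{$y_t\leftarrow y^i$\;}{call the referee, obtain $y_t$, start a new epoch\;}
$\hat r_{t+1}\leftarrow y_t/(NM)$\;
$\lambda_{t+1}\leftarrow\lambda_t+\alpha_t(\hat r_{t+1}-\lambda_t^T\chi_t)\chi_t$\;
$v_{t+1}\leftarrow v_t+\alpha_t(\hat r_{t+1}+\gamma v_t^T\varphi_{t+1}-v_t^T\varphi_t)\varphi_t$\;
\textbf{Update} the policy, if it is being learned\;
}
\caption{Private and resilient MARL at agent $i$}
\end{algorithm}

\subsection{Resilience and convergence analysis}
We begin with the consensus step, which is the main result. We then treat the critic under a fixed policy, and finally the choice of the policy.

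\begin{theorem}
Let Assumptions 1--3 hold, let $\delta\in(0,1)$, and let $p\ge\max\{N2^w,2N^2/\delta\}$ be prime. Then the consensus step, repeated indefinitely, is resilient and private in the sense of Section II-B. A cooperative agent sends at most $5w+10$ words per link per step, apart from $\mathrm{poly}(N,w,\log p)$ bits in the entire run. A step takes $O(fN)$ rounds, apart from the initial referee call and at most $f(f+1)$ further calls.
\end{theorem}
\begin{proof}
By Fact~2, we may treat the referee as trusted. We show that
\begin{enumerate}
\item \textbf{Lemma 1}: the configuration keeps enough connectivity,
\item \textbf{Lemma 2}: the referee is called only a bounded number of times,
\item \textbf{Lemma 3}: the masks conceal everything except sums,
\item \textbf{Lemma 4}: the adversaries' view depends on the inputs only through their sum,
\item \textbf{Lemma 5}: a wrong output is unlikely in any epoch, however long.
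\end{enumerate}
A superscript $+$ or $-$ on an array denotes its restriction to the cooperative agents or to the adversaries in $\G'$.

\begin{lemma}
No link between cooperative agents is deleted and no cooperative agent is expelled. In every configuration:
\begin{enumerate}
\item[(a)] a cooperative agent $i$ has at most $d_i$ adversaries in $\N_i$;
\item[(b)] every agent $i$ of $\G'$ has $d_i\ge0$ and at least $d_i+1$ cooperative agents in $\N_i$;
\item[(c)] both $\G'$ and the subgraph $\G^+$ induced by $\N^+$ have $f+1$ spanning trees that use each link at most twice.
\end{enumerate}
\end{lemma}
\begin{proof}
We argue by induction over epochs. Suppose that the first assertion holds at the start of an epoch. Each deleted link at a cooperative agent leads to a different adversary, which gives (a). An agent that has not been expelled has $d_i\ge0$ and
\begin{align*}
|\N_i|\ge2f+1-(f-d_i)=f+1+d_i,
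\end{align*}
which gives (b).

The graph $\G^+$ is $(f+1)$-vertex-connected, hence $(f+1)$-edge-connected. So every cut of $\G'$ that splits $\N^+$ has at least $f+1$ links. Any other cut has a side consisting of $u\le f$ adversaries, and it has at least $u(f+2-u)\ge f+1$ links. Doubling all links and applying Fact~3 gives (c).

Treating a deleted link as silent amounts to a possible behavior of its adversarial endpoint, so Fact~1 applies in Stage~5. If a cooperative agent objects, its alarm reaches all of $\G^+$ and the referee is called in that step. Consequently, no cooperative agent has a pending objection at the start of the period that the referee replays. The replay thus reproduces the true messages of the cooperative agents, and a link between two of them shows no mismatch. A cooperative agent has at most $f$ links to adversaries, so it is not expelled. The first assertion therefore holds in the next epoch.
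\end{proof}

\begin{lemma}
After the initial call, the referee is called at most $f(f+1)$ times. Cooperative agents transmit in Stage~5 in at most $2f(f+1)$ steps.
\end{lemma}
\begin{proof}
If the referee is called, then by Fact~1 some cooperative agent had input $1$ and was therefore disturbed. Suppose that the replay shows no mismatch. By induction on rounds, the records then describe a fault-free run on $\G'$. In such a run all challenges agree, $\omega\in\Lc$, and the masks cancel. Each verifier obtains $\langle\kappa_k,\omega\rangle=0$, and Stage~5 is silent. Nobody is disturbed, which is a contradiction.

Hence each call deletes a link at an adversary that has not been expelled. This can happen at most $f+1$ times per adversary.

A cooperative agent transmits in Stage~5 only if it is disturbed. In that case, the referee is called in the same step or in the next one.
\end{proof}

Call the vectors $g_e,g_e'$ \emph{good} if the linear map
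\begin{align}\label{maskmap}
(n_e,n_e')_{e\in\G^+}\mapsto\Big(\sum_{e\in\G^+,\,e\ni j}\sigma(j,e)(n_eg_e+n_e'g_e')\Big)_{j\in\N^+}
\end{align}
is onto the space of families in $(\F^{f+1})^{\N^+}$ with sum zero. This property does not depend on the epoch.

\begin{lemma}
The vectors are good with probability at least $1-(f+1)N/p$. If they are good, then, conditionally on all terms other than the masks on links of $\G^+$, each of the families $(o^j)_{j\in\N^+}$ and $(z^j)_{j\in\N^+}$ is uniform among the families with the same sum.
\end{lemma}
\begin{proof}
The signed incidence matrix of a tree maps onto the vectors with sum zero. Since $\G^+$ is connected, this proves the claim about $(o^j)$.

Regard $g_e$ and $g_e'$ as belonging to two copies of $e$. By Lemma~1(c), the doubled graph $\G^+$ has $f+1$ edge-disjoint spanning trees. Assign the $k$-th unit vector to the copies in the $k$-th tree, and zero to unused copies. For this choice, \eqref{maskmap} is onto, coordinate by coordinate. Hence some minor of order $(f+1)(N-b-1)$ of its matrix is a nonzero polynomial in the entries of the vectors, of degree at most $(f+1)N$.

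The set $\N^+$ is fixed before the vectors are drawn. By the Schwartz--Zippel lemma, this minor vanishes with probability at most $(f+1)N/p$. Finally, a surjective linear map takes uniform masks to a uniform element of its range.
\end{proof}

\begin{lemma}
If the vectors are good, replacing the cooperative inputs by others with the same sums does not change the joint law of the adversaries' view, the outputs and the environment.
\end{lemma}
\begin{proof}
We prove this for an enlarged transcript. It contains all keys, all messages to and from adversaries, the referee's announcements, and the values $o^j$, $h_l^j$ and $z^j$ of all cooperative agents. Every cooperative message in Stages 2--5, every objection and every output is a function of this transcript.

Condition on the past transcript and on the inputs of the current step. Write $x^+=\sum_{i\in\N^+}x^i$ and $c^+=\sum_{i\in\N^+}c^i$. We show that the new entries can be generated in order from $x^+$ alone. The adversaries' messages are generated by their strategy from the entries available to them.

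\emph{Stage 1.} By Lemma~1(a), the adversaries see at most $d_i$ values, at nonzero points, of each polynomial of a cooperative agent $i$. These values and the masks sent to them are uniform, and jointly independent of all constant terms.

\emph{Stage 2.} For a polynomial $Z$ of a cooperative agent $i$,
\begin{align*}
\sum_{j\in\N_i\cap\N^+}\ell_{ij}Z(j)=Z(0)-\sum_{j\in\N_i\cap\N^-}\ell_{ij}Z(j).
\end{align*}
Therefore $\sum_{j\in\N^+}o^j$ equals $(x^+,c^+)$ plus a function of the Stage~1 messages to and from adversaries. The value $c^+$ is uniform. By Lemma~3, the family $(o^j)_{j\in\N^+}$ is uniform given its sum.

\emph{Stage 3.} The challenge $\tau^i$ of a cooperative agent is determined by the transcript so far. The pads $\rho_l^i$ are uniform and independent of that transcript. Hence the answers $h_l^i$ are independent and uniform.

\emph{Stage 4.} By Lemma~3, it suffices to show that each $\langle\kappa_k^+,\omega^+\rangle$ is determined by the transcript so far. Define an array $\eta$ as follows. The shares, answers and residues that originate from cooperative agents have their correct values. Those that originate from adversaries are zero. Every pair $(y^j,\tau^j)$ equals $(x^+,c^+)$. By \eqref{identity}, $\eta$ is legal, so $\langle\kappa_k,\eta\rangle=0$ and
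\begin{align}\label{simulate}
\langle\kappa_k^+,\omega^+\rangle=\langle\kappa_k^+,\omega^+-\eta^+\rangle-\langle\kappa_k^-,\eta^-\rangle .
\end{align}
The entries of $\omega^+-\eta^+$ that originate from cooperative agents vanish. The others are computed from messages sent by adversaries, from the pairs $(y^j,\tau^j)$, and from $(x^+,c^+)$. The entries of $\eta^-$ are computed from messages sent to adversaries and from $(x^+,c^+)$. All of these are determined by the transcript, and hence so is \eqref{simulate}.

\emph{Stage 5 and the referee.} Stage~5 uses only the objections. The sum announced by the referee is $x^+$ plus the inputs submitted by adversaries. A mismatch can occur only on a link with an adversarial endpoint. Whether it occurs is determined by the adversaries' records and keys and by the messages that cooperative agents exchanged with them. The new keys depend only on the new configuration.

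Induction over the steps completes the proof.
\end{proof}

\begin{lemma}
Suppose that the vectors are good. Conditionally on the history before an epoch, the probability that some step of the epoch has outputs that disagree or violate \eqref{resilience} is at most $3/p$.
\end{lemma}
\begin{proof}
An output of the referee is correct, and an objection by a cooperative agent causes a call that ends the epoch. We therefore need only consider steps without such an objection. Let $\Lc^+=\{\omega^+:\omega\in\Lc\}$. Call a step \emph{inconsistent} if the data of the cooperative agents satisfy $\omega^+\notin\Lc^+$.

\emph{The first inconsistent step is detected.} Choose a cooperative verifier $k$. Condition on $\kappa_k^-$ and on the keys of all other verifiers. A vector $(u,0)$ supported on the cooperative blocks lies in $\Lc^\perp$ exactly when $u\in(\Lc^+)^\perp$. Hence $\kappa_k^+$ is uniform on a coset of $(\Lc^+)^\perp$.

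By Lemma~3, Stage~4 can be generated as follows. Draw the values $z_k^j$, $j\in\N^+\setminus\{k\}$, independently and uniformly. Draw the other coordinates uniformly given their sums, which do not involve $\kappa_k^+$. Then let $z_k^k$ be determined by the sum of coordinate $k$. This last value is never transmitted. The total obtained by $k$ is thus
\begin{align}\label{total}
\langle\kappa_k^+,\omega^+\rangle+\varepsilon,
\end{align}
where $\varepsilon$ is a function of the uniform values just drawn and of the messages to and from adversaries. Until the referee is called, $\kappa_k^+$ affects the run only through whether \eqref{total} vanishes.

If $\omega^+\in\Lc^+$, then $\langle\kappa_k^+,\omega^+\rangle$ is constant on the coset. Hence the run up to the first inconsistent step, including $\omega^+$ and $\varepsilon$ in that step, is independent of $\kappa_k^+$. In that step, some $u\in(\Lc^+)^\perp$ has $\langle u,\omega^+\rangle\ne0$, so \eqref{total} is uniform. The probability that such a step occurs and $k$ does not object is at most $1/p$.

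\emph{The first invalid input is detected.} At the end of Stage~1, define polynomials for each adversary $i$ in $\G'$ by interpolating the shares that it sent to its first $d_i+1$ cooperative neighbors. These neighbors exist by Lemma~1(b). Call the step \emph{invalid} if some resulting $X_l^i(0)$ is not in $\{0,1\}$.

In the first invalid step, take the first such pair $(i,l)$. Let $x,\rho,\beta,\zeta$ be the constant terms of $X_l^i,R_l^i,P_l^i,Q_l^i$, and put $\tau^*=\sum_{j\in\G'}C^j(0)$. By Lemma~1(a), $c^+$ is independent of everything that the adversaries have seen or sent by the end of Stage~1. So $\tau^*$ is uniform given $x,\rho,\beta,\zeta$.

Suppose that this step is consistent and no cooperative agent objects. By Lemma~1(b), the polynomials in (L1) of a legal extension of $\omega^+$ are the true ones for cooperative agents and the interpolated ones for adversaries. By (L4) and the comparison in Stage~3, every cooperative neighbor of $i$ used the challenge $\tau^*$. By (L2), all of them used the same answer $h$. The right-hand sides of \eqref{resU} and \eqref{resW} are then polynomials of degree at most $d_i$. They agree with the polynomials in (L3) at $d_i+1$ points, so they vanish at $0$. This gives
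\begin{align*}
h=\rho+\tau^*x,\qquad h(h-\tau^*)=\zeta+\tau^*\beta .
\end{align*}
By \eqref{identity}, $\tau^*$ is a root of
\begin{align*}
(x^2-x)\tau^2+\big((2x-1)\rho-\beta\big)\tau+\rho^2-\zeta .
\end{align*}
The leading coefficient is not zero, so this has probability at most $2/p$.

Outside these two events, the first step that is inconsistent or invalid ends with a referee call. Every earlier step is consistent and valid. By (L4), all cooperative agents then output the sum of the true cooperative inputs and of at most $b$ integers in $\{0,\dots,M\}$. No reduction modulo $p$ occurs, since $p>NM$.
\end{proof}

We now complete the proof of Theorem~1. Privacy follows from Lemmas 3 and 4. By Lemma~2 there are at most $f^2+f+1$ epochs. By Lemmas 3 and 5, resilience fails with probability at most
\begin{align*}
\frac{(f+1)N+3(f^2+f+1)}{p}\le\frac{2N^2}{p}\le\delta .
\end{align*}
On one link, an agent sends at most $4w+5$ words in Stage~1, two in Stage~2, $w+1$ in Stage~3 and two in Stage~4, for a total of $5w+10$. By Lemma~2, all remaining traffic comes from $O(f^2)$ runs of Stage~5 and $O(f^2)$ referee calls. Each has polynomial cost, since a record covers at most two steps. Stages 1--4 take $O(N)$ rounds and Stage~5 takes $O(fN)$.
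\end{proof}

Let $\Omega$ be the event, of probability at least $1-\delta$, on which the outputs agree and satisfy \eqref{resilience} at all steps. On $\Omega$, all cooperative agents hold the same parameters at all times, and
\begin{align}\label{mixture}
\hat r_{t+1}=\Big(1-\frac bN\Big)r_{t+1}^++\frac bN\,u_{t+1},\qquad u_{t+1}\in[0,1].
\end{align}
Under the attack of \cite{figura2021}, one adversary determines the learned reward entirely. By \eqref{mixture}, its weight is now $1/N$ under every attack. The next two theorems follow from \eqref{mixture} by standard arguments.

\begin{theorem}
In the setting of Theorem~1, let all agents draw their actions from a fixed stationary policy under which the state chain is irreducible. The adversaries' messages remain arbitrary. Suppose that $\|\varphi\|,\|\chi\|\le1$, and that the stationary matrices $\mathbb{E}[\varphi_t\varphi_t^T]$ and $\mathbb{E}[\chi_t\chi_t^T]$ have smallest eigenvalues $\mu_v,\mu_\lambda>0$. Let $\alpha_t$ be nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Define $v^+$ and $\lambda^+$ by the stationary equations
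\begin{align*}
\mathbb{E}\big[(r_{t+1}^++\gamma\varphi_{t+1}^Tv^+-\varphi_t^Tv^+)\varphi_t\big]&=0,\\
\mathbb{E}\big[(r_{t+1}^+-\chi_t^T\lambda^+)\chi_t\big]&=0.
\end{align*}
Then, almost surely on $\Omega$,
\begin{align*}
\limsup_t\|v_t-v^+\|&\le\frac{b}{N(1-\gamma)\mu_v},\\
\limsup_t\|\lambda_t-\lambda^+\|&\le\frac{b}{N\mu_\lambda}.
\end{align*}
\end{theorem}
\begin{proof}
Let $A_t=\varphi_t(\gamma\varphi_{t+1}-\varphi_t)^T$, with stationary mean $\bar A$, and let $\mu=(1-\gamma)\mu_v$. Stationarity and the Cauchy--Schwarz inequality give $e^T\bar Ae\le-\mu\|e\|^2$ for all $e$. In particular, $v^+$ is well defined. By \eqref{mixture}, the error $e_t=v_t-v^+$ satisfies
\begin{align*}
e_{t+1}=e_t+\alpha_t(A_te_t+\xi_t+\epsilon_t\varphi_t),\qquad|\epsilon_t|\le b/N,
\end{align*}
where $\xi_t=A_tv^++r_{t+1}^+\varphi_t$ has stationary mean zero.

The series $\sum_t\alpha_t(A_t-\bar A)$ and $\sum_t\alpha_t\xi_t$ converge almost surely. Indeed, the Poisson equation of the finite chain writes $A_t-\bar A$ and $\xi_t$ as a bounded martingale difference plus a bounded telescoping term. The first part is summable against $\alpha_t$ because $\sum_t\alpha_t^2<\infty$, and the second because $\alpha_t$ decreases to zero.

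Fix a small $h>0$ and divide time into blocks whose step sizes sum to $h+o(1)$. Within a block that starts at $e$, the error moves by $O(h)(1+\|e\|)$. Its final value $e'$ therefore satisfies
\begin{align*}
\|e'-(I+h\bar A)e\|\le\frac{hb}{N}+(Kh^2+o(1))(1+\|e\|),
\end{align*}
and $\|I+h\bar A\|\le1-h\mu+Kh^2$, for a constant $K$ independent of $h$. Along the block endpoints, $\limsup\|e\|\le(b/N+Kh)/(\mu-2Kh)$. Letting $h\to0$ gives the first bound. The second follows in the same way, with $\chi$ in place of $\varphi$ and $\gamma=0$.
\end{proof}

We now allow the adversaries to change their policies arbitrarily as well. For a stationary product policy $\pi$, let $V_\pi(s)$ be the minimum, over the adversaries' action strategies, of
\begin{align*}
(1-\gamma)\,\mathbb{E}\Big[\sum_{t\ge0}\gamma^tr_{t+1}^+\,\Big|\,s_0=s\Big]
\end{align*}
when the cooperative agents follow their components of $\pi$. The guaranteed reward of $\pi$ is $J(\pi)=\min_sV_\pi(s)$.

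In place of a gradient actor, we use a selection rule in the style of de Farias and Megiddo \cite{farias2006} over a finite class $\Pi$ of such policies. Time is divided into blocks, the $n$-th having $n$ steps. In blocks whose index is a perfect square, the policies are tried in cyclic order. In every other block, the agents use the policy with the highest \emph{score}, with ties broken by a fixed order. The score of a policy is the average of $\hat r$ over the steps in which it has been used, or $1$ if it is unused.

\begin{theorem}
In the setting of Theorem~1, let the cooperative agents use this rule, and let the adversaries choose their actions and messages arbitrarily. Then, almost surely on $\Omega$,
\begin{align*}
\liminf_{T\to\infty}\frac1T\sum_{t<T}r_{t+1}^+\ge\max_{\pi\in\Pi}J(\pi)-\frac{b}{N-b}.
\end{align*}
\end{theorem}
\begin{proof}
On $\Omega$, the cooperative agents always select the same policy. Let $\pi^*$ maximize $J$, and let $V=V_{\pi^*}$. Whenever they use $\pi^*$, the Bellman equation of the adversaries' minimization gives
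\begin{align*}
V(s_t)\le\mathbb{E}\big[(1-\gamma)r_{t+1}^++\gamma V(s_{t+1})\,\big|\,\text{past}\big].
\end{align*}
Summing over a block of length $n$ shows that its total cooperative reward is at least $nJ(\pi^*)-1/(1-\gamma)$ plus a sum of bounded martingale differences. The policy $\pi^*$ is used in infinitely many blocks, of increasing lengths. Fix $\epsilon>0$. By the martingale strong law and \eqref{mixture}, from some block $n_0$ onward the score of $\pi^*$ is at least $c=(1-b/N)J(\pi^*)-\epsilon$.

For each $\pi\in\Pi$, consider the last block begun before $T$ in which $\pi$ was chosen for its score. If this block comes after $n_0$, the average of $\hat r$ over all earlier uses of $\pi$ is at least $c$. The steps not covered in this way lie in those at most $|\Pi|$ last blocks, in blocks with square index, or in the first $n_0$ blocks. There are $o(T)$ of them. Hence $\liminf_TT^{-1}\sum_{t<T}\hat r_{t+1}\ge c$. We conclude by applying \eqref{mixture} with $u_{t+1}\le1$ and letting $\epsilon\to0$.
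\end{proof}

\begin{remark}
The loss $b/(N-b)$ cannot be reduced by any algorithm that is optimal in the absence of attacks. Take one state, and let a cooperative agent choose between two actions. The first gives mean reward $x<b/(N-b)$ to $N-b$ agents and $0$ to the other $b$. The second gives them $0$ and $1$, respectively. If all agents cooperate, the second action is optimal. If the $b$ agents are adversaries that imitate this situation, the others earn $0$ instead of $x$.
\end{remark}

\section{Numerical examples}
The following figures are evaluations of our bounds, not simulations.

The experiment in \cite{figura2021} has five agents on a complete graph and one adversary, so Assumption~1 holds with $f=1$. By \eqref{mixture}, the weight of the adversary in the reward from which the network learns falls from $1$ to $1/5$. This statement does not depend on the function approximation.

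For a large network, take $N=10^4$, $w=1$ and $p=2^{61}-1$. For any $f\le3333$ and any $(2f+1)$-connected graph, the error over the entire run is below $10^{-10}$. Outside the initial call and the finitely many exceptional steps of Lemma~2, an agent sends at most $15\cdot61=915$ bits per link per step. For comparison, the unprotected algorithm of \cite{zhang2018} sends its full parameter vectors over each link at every step.

\section{Conclusion and future work}
We have shown that the takeover exhibited in \cite{figura2021} can be prevented without disclosing rewards and without giving up in-network aggregation. On every fixed, known, synchronous graph with private links that meets the thresholds for Byzantine agreement, the adversaries can be held to their own share of a bounded team reward. The consensus step tells them only the sum of the other rewards. For rewards of fixed precision, the amortized cost is a constant number of words per link.

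Several questions remain. A step takes many communication rounds, whereas a linear consensus update takes one, and the one-time cost of the referee is a large polynomial. Time-varying or unknown graphs, and adversaries chosen during the run, are not covered. On the learning side, Theorem~3 is asymptotic and searches a finite class. We have not proved convergence of a gradient actor against adversaries whose policies keep changing.

\end{document}
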